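# Estimating Heterogeneous Treatment Effects Across Studies Without Study Labels: A Minimax Rate That Does Not Deteriorate With the Number of Studies

Claude

*Autonomous unpublished manuscript*

**Summary.** The multi-study $R$-learner combines $K$ studies through a loss that replaces each individual's study label by membership probabilities. Its inputs are the pooled, unlabeled records and three summaries of each study: the membership probability, the propensity score, and the mean outcome function. We ask how well any method can estimate the heterogeneous treatment effect (HTE) from these inputs. Without further restrictions, they determine the HTE in general only when the conditional variance of treatment is the same in all studies. When the studies and treatment arms share an unknown error distribution, we find the minimax rate for all summaries outside an algebraic hypersurface. With $d$ covariates and smoothness $s>d/2$, the rate is $n^{-s/(6s+d)}$ for every $K\ge3$, whereas the familiar rates for $K$-component mixtures deteriorate with $K$. Two studies can be harder than three or more. For $K=2$, the rate is $n^{-s/(6s+d)}$ or $n^{-s/(8s+d)}$ according to the sign of an explicit function of the design.

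**Key words:** Causal inference; Finite mixture; Membership probability; Minimax rate; Multiple studies; $R$-learner.

## 1. Introduction

Heterogeneous treatment effects (HTEs) are increasingly estimated from several studies whose populations, designs, and effects differ. Shyr et al. (2023) adapted the $R$-learner of Nie and Wager (2021) to this setting. Their method uses study labels only to estimate nuisance functions. The treatment effects are then fitted to unlabeled records, with each individual apportioned among the studies by membership probabilities. This would be useful when site identifiers are removed from shared data but site-level summaries are published. For two studies, Shyr et al. also report an efficiency gain when the propensity scores satisfy $e_1(1-e_1)\ne e_2(1-e_2)$. We ask what these inputs determine, and how accurately the best method using them can estimate the HTE.

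Without labels, each treatment arm is a $K$-component mixture with known weights. If the components are unrestricted, this is an ecological inference problem, for which only bounds are generally available (Duncan and Davis, 1953; Cross and Manski, 2002). For normal location mixtures, the minimax rate is $n^{-1/(4K-2)}$ with unknown weights (Heinrich and Kahn, 2018; Wu and Yang, 2020) and $n^{-1/(2K)}$ with equal weights (Hundrieser et al., 2025). Closest to our work, Feller et al. (2019) studied two normal components with known weights and a common unknown variance. Up to logarithmic factors, they obtained $n^{-1/6}$ for unequal weights and $n^{-1/8}$ for equal weights; see also Manole and Ho (2020). Unknown error distributions have been handled for two or three components under symmetry (Bordes et al., 2006; Hunter et al., 2007). Recent causal methods for latent classes use proxies (Saha et al., 2026) or classes learned from pre-treatment covariates (Lan et al., 2026). To our knowledge, the information contributed by the study-specific mean outcomes, which tie the two mixtures together, has not been determined.

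We establish four results. 1) The multi-study $R$-loss targets the pooled contrast between treated and control individuals, which is confounded by study. 2) The condition $e_1(1-e_1)\neq e_2(1-e_2)$ is exactly the condition under which the inputs can fail to identify the HTE. 3) Under a common error distribution, we give matching upper and lower bounds for summaries in general position. The exponent is the same for every $K\geq3$. The error distribution may be unknown, asymmetric, and covariate-dependent, and no separation of the mixture components is assumed. 4) For $K=2$, a slower rate holds on an open set of designs.

Section 2 defines the problem and a cumulant-based learner, and Section 3 states its guarantees. Section 4 solves a two-study design in closed form, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Methods

### 2.1 Problem Setup

Let $(Y_i,X_i,A_i,S_i)$, $i=1,\ldots,n$, be independent copies of an outcome $Y$, covariates $X\in[0,1]^d$, a treatment $A\in\{0,1\}$, and a study label $S\in\{1,\ldots,K\}$, where $K\ge2$. The summaries of study $k$ are
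$$p_k(x)=\mathrm{pr}(S=k\mid X=x),\quad e_k(x)=\mathrm{pr}(A=1\mid X=x,S=k),\quad m_k(x)=E[Y\mid X=x,S=k].$$
We collect them in $\nu=(p_1,\ldots,p_{K-1},e_1,\ldots,e_K,m_1,\ldots,m_K)$ and often suppress $x$.

**Assumption 1 (Identification within study).** Consistency and mean unconfoundedness hold in every study, and $p_k$, $e_k$, and $1-e_k$ are bounded away from zero.

Let $\mu_{ka}(x)=E[Y\mid X=x,S=k,A=a]$. Under Assumption 1, the study-specific HTE is $\tau_k=\mu_{k1}-\mu_{k0}$, and the overall HTE is $\tau=\sum_kp_k\tau_k$.

**Definition 1.** A *label-free learner* is a measurable function of $(Y_i,X_i,A_i)_{i\le n}$ that may also depend on $\nu(\cdot)$.

Write $\pi_{k1}=p_ke_k$, $\pi_{k0}=p_k(1-e_k)$, and $\omega_k=e_k(1-e_k)$. Then
$$\mu_{k1}=m_k+\frac{y_k}{\pi_{k1}},\qquad \mu_{k0}=m_k-\frac{y_k}{\pi_{k0}},\qquad\text{where } y_k=p_k\omega_k\tau_k. \tag{1}$$
For a real-valued outcome, the summaries alone place no restriction on $\boldsymbol\tau=(\tau_1,\ldots,\tau_K)$.

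### 2.2 What the Inputs Identify

With $m=\sum_kp_km_k$, the population version of the oracle multi-study $R$-loss is
$$E\Big[Y-m(X)-\sum_k\{A-e_k(X)\}p_k(X)g_k(X)\Big]^2. \tag{2}$$

**Proposition 1.** *Every unrestricted minimizer of (2) satisfies $\sum_kp_kg_k=E[Y\mid X,A=1]-E[Y\mid X,A=0]$ almost surely.*

For example, let $p_1=p_2=1/2$, $(e_1,e_2)=(1/2,1/4)$, and $Y=1(S=1)+\epsilon$ with independent normal noise. Treatment has no effect, but the pooled contrast is $2/3-2/5=4/15$. Thus the orthogonality asserted in Proposition 1 of Shyr et al. (2023, arXiv version) does not hold in general. The reason is that conditioning on treatment changes the membership probabilities.

The next result shows what any other loss could recover. Its two parts use the variance weighting of Angrist (1998) and the bounds of Duncan and Davis (1953).

**Proposition 2.** *Fix $x$.*

*(a) We have $\sum_ky_k=E[AY\mid X=x]-\sum_kp_ke_km_k$. Hence $\tau(x)$ is identified from the label-free inputs if $\omega_1=\cdots=\omega_K$.*

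*(b) For binary $Y$, the values of $\tau(x)$ compatible with the inputs at $x$ form an interval. Its largest possible length, given the $p_k$ and $e_k$, is*
$$\min_{\lambda\in\mathbb R}\sum_kp_k\min(e_k,1-e_k)\,|\omega_k^{-1}-\lambda|,$$
*which is positive unless $\omega_1=\cdots=\omega_K$.*

If the functions $\omega_k$ coincide, regressing $(AY-\sum_kp_ke_km_k)/\omega_1$ on $X$ estimates $\tau$. Otherwise a restriction on the outcome is needed.

### 2.3 A Cumulant-Based Learner

**Assumption 2 (Common error distribution).** $Y=\mu_{SA}(X)+\epsilon$, where $\epsilon$ is independent of $(S,A)$ given $X$.

This is a distributional form of homoscedasticity. Given $X=x$ and $A=a$, the law of $Y$ is the convolution of the error law with the discrete law $G_a$ that puts mass proportional to $\pi_{ka}$ at $\mu_{ka}$. Cumulants add under convolution, so
$$\Lambda_j=\mathrm{cum}_j(Y\mid X=x,A=1)-\mathrm{cum}_j(Y\mid X=x,A=0)=\mathrm{cum}_j(G_1)-\mathrm{cum}_j(G_0) \tag{3}$$
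does not involve the error law. We recover $\boldsymbol\tau$ from $\Lambda=(\Lambda_1,\ldots,\Lambda_N)$, where $N=8K^2$, by matching the underlying moments.

Let $C^s$ be the Hölder space of functions with bounded derivatives through order $\lceil s\rceil-1$, those of the highest order being Hölder with exponent $s-\lceil s\rceil+1$. Put $\rho_j(x)=E[\epsilon^j\mid X=x]$. Let $\Theta$ be the set of $\theta=(\tau_1,\ldots,\tau_K,\rho_2,\ldots,\rho_N)$ whose coordinates have $C^s$ norm at most $L$. With $\rho_0=1$ and $\rho_1=0$, the moments implied by $\theta$ through (1) are
$$M_{a,j}(\theta;x)=\sum_k\frac{\pi_{ka}}{\sum_l\pi_{la}}\sum_{i=0}^j\binom ji\mu_{ka}^{\,j-i}\rho_i .$$

Fix an interior point $x_0$. Let $B=[-1,1]^d$, and let $\|\cdot\|$ be the norm of $C^s(B)$. The learner has three steps.

1. Choose a bandwidth $h$ and set $Z_i=(X_i-x_0)/h$.
2. Let $\hat\theta$ be a measurable minimizer over $\Theta$ of
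$$\hat L_n(\theta)=\max_{a,\ j\le N}\ \sup_{\|\phi\|\le1}\Big|\frac1{nh^d}\sum_{i:\,A_i=a,\,Z_i\in B}\phi(Z_i)\{Y_i^j-M_{a,j}(\theta;X_i)\}\Big|.$$
3. Report $\hat\tau(x_0)=\sum_kp_k(x_0)\hat\tau_k(x_0)$.

A minimizer exists because $\Theta$ is compact in the supremum norm. We allow $d=0$, meaning no covariates or a single stratum, in which case all function spaces are $\mathbb R$.

## 3. Theoretical Analysis

We first show that parameters with nearly equal moments have nearly equal treatment effects. This yields a rate for the learner of Section 2.3. We then show that no label-free learner improves on that rate. The notation $\lesssim$ hides constants that may depend on $\nu,x_0,K,d,s$, and $L$.

### 3.1 Assumptions

**Assumption 3 (Smoothness).** For some $s>d/2$, we have $\nu\in C^s$ and the true $\theta$ lies in $\Theta$. Also $E[\epsilon^{2N}\mid X]\le L$, and $X$ has a density $f$ with $1/L\le f\le L$.

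**Assumption 4 (General position).** $\Pi_K\{\nu(x_0)\}\ne0$, where $\Pi_K$ is the nonzero polynomial of Lemma A1.

The condition $s>d/2$ is the smoothness that permits regression at a rate faster than $n^{-1/4}$, as is usually required of $R$-learners. Assumption 4 excludes a closed set of Lebesgue measure zero. It concerns only the known summaries and does not restrict the treatment effects.

For $K=2$, define at $x_0$
$$\Xi=(p_1-p_2)\sum_{a=0}^1\frac{\pi_{1a}-\pi_{2a}}{(\pi_{1a}\pi_{2a})^2}.$$
Set $R=4$ if $K=2$ and $\Xi<0$, and set $R=3$ in every other case.

### 3.2 Results

We view a function $g$ on the window $x_0+hB\subset[0,1]^d$ as the function $z\mapsto g(x_0+hz)$ on $B$. Its weak norm is
$$\|g\|_*=\sup_{\|\phi\|\le1}\Big|\int_B\phi(z)\,g(x_0+hz)\,f(x_0+hz)\,dz\Big|.$$

**Lemma 1.** *Under Assumptions 1–4, uniformly over $h$, $f$, and $\theta,\theta'\in\Theta$,*
$$\max_k|\tau_k'(x_0)-\tau_k(x_0)|\lesssim h^s+\varepsilon^{1/R},\qquad \varepsilon=\max_{a,\ j\le N}\|M_{a,j}(\theta')-M_{a,j}(\theta)\|_*.$$
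*If $\rho_2=\rho_2'$ or $\rho_3=\rho_3'$, the bound holds with $3$ in place of $R$.*

**Theorem 1 (Upper bound).** *Under Assumptions 1–4, the learner with $h=n^{-1/(2Rs+d)}$ satisfies, uniformly over the model,*
$$E|\hat\tau(x_0)-\tau(x_0)|\le E\max_k|\hat\tau_k(x_0)-\tau_k(x_0)|\lesssim n^{-s/(2Rs+d)}.$$
*If $\rho_2$ or $\rho_3$ is known and held fixed in Step 2, the result holds with $3$ in place of $R$.*

**Theorem 2 (Lower bounds).** *Fix $\nu\in C^s$ and let $L$ be sufficiently large. Consider the worst-case expected absolute error of any label-free learner over the distributions that have summaries $\nu$ and satisfy Assumptions 1–3.*

*(a) If the $\omega_k(x_0)$ are not all equal, the error for $\tau(x_0)$ is $\gtrsim n^{-s/(6s+d)}$, even when $\epsilon$ is known to be standard normal.*

*(b) If, in addition, $K=2$ and $\Xi<0$, the error over the full model is $\gtrsim n^{-s/(8s+d)}$.*

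*(c) If $d=0$ and $m_k$ is an affine function of $e_k$, the error for $\boldsymbol\tau$ is $\gtrsim n^{-1/(4\lfloor K/2\rfloor+2)}$.*

Assumption 4 implies the hypothesis of (a). Under Assumptions 1–4, with $L$ large, the minimax rate for $\tau(x_0)$ is therefore
$$n^{-s/(8s+d)}\ \text{ if } K=2 \text{ and } \Xi<0,\qquad\qquad n^{-s/(6s+d)}\ \text{ otherwise.}$$
With labels, separate regressions attain $n^{-s/(2s+d)}$ (Stone, 1980). Part (c) shows that Assumption 4 cannot be removed from Theorem 1 when $K\geq4$.

The following graph explains why the exponent does not depend on $K$.

**Definition 2.** For given values of $\nu$ and $\boldsymbol\tau$, the *collision graph* has one vertex for each distinct treated mean $\mu_{k1}$ and a separate vertex for each distinct control mean $\mu_{k0}$. Study $k$ is an edge joining its two means. Two parallel edges count as a cycle.

By (1), a study cannot move its treated mean without moving its control mean. A perturbation is invisible to first order only if it circulates around cycles of this graph. For summaries in general position, each component has at most one cycle, whatever the treatment effects are. At most two studies then move at any vertex, and third cumulants reveal their direction. When $K=2$, the unknown variance and skewness of the error can absorb this signal. When $K\ge3$, there are too many vertices for that to happen.

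The summaries may be estimated. If $\hat\nu$ obeys fixed positivity and $C^s$ bounds, substituting it adds a term of order $E\|\hat\nu-\nu\|_*^{1/R}$ to the bound on the $\hat\tau_k$. For $d=0$, root-$n$ estimates of the summaries therefore preserve the rate.

## 4. Two Studies of Equal Size

The efficiency comparison of Shyr et al. (2023, Theorem 2) takes $K=2$ and $p_1=p_2$. Here $\Xi=0$ and Assumption 4 fails, but for $d=0$ the problem has a closed-form solution.

Suppose $\omega_1\ne\omega_2$, that is, $e_1\ne e_2$ and $e_1+e_2\ne1$. Put $\bar\mu_a=E[Y\mid A=a]$, $q_a=1/(\pi_{1a}\pi_{2a})$, and $b=(e_2-e_1)/2$. Then $b\ne0$ and $q_1\ne q_0$. Define
$$\xi_1=\pi_{11}(\mu_{11}-\bar\mu_1),\qquad \xi_0=\pi_{10}(\bar\mu_0-\mu_{10}).$$
The inputs determine the three quantities
$$u=\xi_1-\xi_0=\frac{m_1}2-\pi_{11}\bar\mu_1-\pi_{10}\bar\mu_0,\qquad \Lambda_2=q_1\xi_1^2-q_0\xi_0^2,\qquad \Lambda_3=b(q_1^2\xi_1^3-q_0^2\xi_0^3).$$
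Expanding both sides verifies the identity
$$(q_1+q_0)(q_1\xi_1-q_0\xi_0)^3=(q_1-q_0)^2\Lambda_3/b+3q_1q_0(q_1-q_0)u\Lambda_2+2q_1^2q_0^2u^3 .$$
One cube root and a nonsingular linear system give $\xi_1$ and $\xi_0$, and hence all four means. Since the cube root is Hölder with exponent $1/3$, substituting sample cumulants gives error $O_p(n^{-1/6})$ uniformly. This matches Theorem 2(a). When $\omega_1=\omega_2$, Proposition 2(a) gives $n^{-1/2}$. Unequal treatment variances thus make label-free estimation harder.

Relative study size also matters. For $(e_1,e_2)=(1/4,1/2)$, equal sizes give the rate $n^{-1/6}$. With $p_1=0.6$ we have $\Xi\approx-4.9$, so no label-free learner improves on $n^{-1/8}$.

## 5. Discussion

Replacing study labels by membership probabilities generally has a polynomial cost. For summaries in general position, the exponent of that cost does not grow with the number of studies. With three or more studies, it is also unaffected by ignorance of the error distribution.

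Our constants depend on $K$ and on the summaries, and they need not stay bounded near the exceptional set. For $K\ge3$, that set contains the summaries of studies with identical outcome regressions and different propensity scores. There we have only lower bounds. We have not treated $s\le d/2$. The learner establishes attainability, but its optimization is nonconvex and we have not evaluated it numerically.

## Appendix

### Proof of Proposition 1

Fix $x$ and put $e=\sum_kp_ke_k$, $T=\sum_kp_kg_k$, and $U=\sum_kp_k(e-e_k)g_k$. The sum in (2) equals $(A-e)T+U$. Since $Y-m$ and $A-e$ have conditional mean zero, the conditional risk is
$$E[\{Y-m-(A-e)T\}^2\mid X=x]+U^2.$$
The first term is minimized only when $T$ is the pooled contrast. Taking every $g_k$ equal to that contrast also makes $U=0$. $\square$

### Proof of Proposition 2

Part (a) follows from (1) and $E[AY\mid X=x]=\sum_k\pi_{k1}\mu_{k1}$.

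For (b), the $2\times2$ table of study $k$ has margins $e_k$ and $m_k$ and covariance $y_k/p_k$. It is a probability table exactly when
$$\max(0,e_k+m_k-1)\le e_km_k+y_k/p_k\le\min(e_k,m_k).$$
The pooled table adds only the constraint in (a). Hence $\tau=\sum_ky_k/\omega_k$ ranges over an interval.

The difference $\delta$ of two feasible vectors $y$ satisfies $\sum_k\delta_k=0$ and $|\delta_k|\le p_k\min(e_k,1-e_k)$. Conversely, when every $m_k=1/2$ and $\sum_ky_k=0$, both $\delta/2$ and $-\delta/2$ are feasible for any such $\delta$. Maximizing $\sum_k\delta_k/\omega_k$ and applying linear programming duality gives the formula. $\square$

### Algebraic preliminaries

Fix a collision graph. Identify a vertex $v$ with its arm $a$ and its set of incident studies, and put $W_v=\sum_{k\in v}\pi_{ka}$. For variables $\kappa_{v,i}$, $1\le i\le N$, let $\Phi_j$ be the $j$th derivative at $z=0$ of
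$$\log\sum_{v\text{ treated}}W_v\exp\Big(\sum_i\kappa_{v,i}\frac{z^i}{i!}\Big)-\log\sum_{v\text{ control}}W_v\exp\Big(\sum_i\kappa_{v,i}\frac{z^i}{i!}\Big).$$
The map $\Phi=(\Phi_1,\ldots,\Phi_N)$ is polynomial in $\kappa$. For each $i$, it is unchanged when the same constant is added to $\kappa_{v,i}$ at every vertex.

Now keep the grouping of studies fixed while $\nu$ and $\boldsymbol\tau$ vary. Let $\kappa_{v,i}$ be the $i$th cumulant of the law with masses $\pi_{ka}/W_v$ at $\mu_{ka}$, $k\in v$. Then $\Lambda=\Phi(\kappa)$.

The graph is bipartite, so the edges of a cycle can be marked positive and negative alternately. At a treated vertex $v$ of the cycle, let $(\mu_v^+,w_v^+)$ be the pair $(\mu_{ka},\pi_{ka})$ of its positive edge, and let $(\mu_v^-,w_v^-)$ be that of its negative edge. At a control vertex, reverse these roles. Define
$$P_v=w_v^+w_v^-,\quad b_v=w_v^--w_v^+,\quad c_v=\frac{b_v}{P_v^2},\quad t_v=\frac{\sqrt{P_v}\,(\mu_v^+-\mu_v^-)}{w_v^++w_v^-}.$$
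The normalized two-point law on $\mu_v^\pm$ has a mean $\bar\mu_v$. For $i\ge2$ its cumulants are $\gamma_{v,i}t_v^i$, where
$$\gamma_{v,2}=1,\qquad\gamma_{v,3}=b_v/\sqrt{P_v},\qquad\gamma_{v,4}=b_v^2/P_v-2 .$$
By (1), adding $\delta$ to $y_k$ on the positive edges and $-\delta$ on the negative edges has the effect
$$\bar\mu_v\mapsto\bar\mu_v,\qquad t_v\mapsto t_v+\delta/\sqrt{P_v}. \tag{S1}$$

For $K=2$, index the two vertices of the cycle by their arms. Direct substitution gives $\Xi=(b_1-b_0)(c_1-c_0)$. When $b_1\ne b_0$, put $r=-(c_1-c_0)/\{3(b_1-b_0)\}$. Then $r>0$ exactly when $\Xi<0$.

**Lemma A1.** *There is a nonzero polynomial $\Pi_K$ such that, whenever $\Pi_K(\nu)\ne0$, the following hold for every $\boldsymbol\tau\in\mathbb R^K$ and its collision graph.*

*(a) No other vector of treatment effects has the same $\Lambda$.*

*(b) Each component contains at most one cycle.*

*(c) At $\boldsymbol\tau$, the relation $\sum_v\sum_{i\le7}\alpha_{v,i}\,\partial\Phi/\partial\kappa_{v,i}=0$ forces $\alpha_{v,i}$ to be independent of $v$.*

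*(d) We have $\omega_1\neq\omega_2$. At cycle vertices, $\gamma_{v,i}\ne0$ for $2\le i\le7$, the $b_v$ are distinct, and the $c_v$ are distinct.*

*(e) Suppose the graph is a disjoint union of cycles $C$. If $K\ge3$, the system*
$$3b_v\eta_2^2+c_vD_C^4=4\eta_3D_C\qquad\text{for all } C \text{ and } v\in C \tag{S2}$$
*has no real solution $(\eta_2,\eta_3,(D_C))$ with $\eta_2\ne0$. If $K=2$, the quantity $(b_v^2-2P_v)(r+P_v^{-2})$ differs at the two vertices.*

*Proof.* Each assertion is a first-order statement about real polynomial equations and inequalities. By the Tarski–Seidenberg theorem, the set of $\nu$ where some assertion fails is semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial (Bochnak et al., 1998, Chapter 2). It therefore suffices to treat the dense set of $\nu$ whose coordinates are algebraically independent over $\mathbb Q$.

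The assertions are unchanged if all masses $\pi_{ka}$ are multiplied by a common positive number while the means are held fixed. In (S2), multiply each $D_C$ by the same number. Choosing that number transcendental over $\mathbb Q(\nu)$, we may assume that the $2K$ masses and the $K$ values $m_k$ are algebraically independent.

We first prove a coprimality property. This use of coprimality is borrowed from two-channel blind deconvolution (Xu et al., 1995), and the factorization of exponential sums goes back to Ritt (1927).

Put $F_a(z)=\sum_k\pi_{ka}e^{\mu_{ka}z}$. Let $\Gamma\subset\mathbb R$ be any finitely generated additive group containing the exponents under consideration. The exponential sums with exponents in $\Gamma$ form a Laurent polynomial ring over $\mathbb C$. This is a unique factorization domain whose units are the sums with one term.

Suppose $F_1$ and $F_0$ share a factor with at least two terms. Choose a homomorphism $\Gamma\to\mathbb Z$ that separates the exponents of that factor. The image of the factor is a Laurent polynomial in one variable with a root $\zeta\ne0$. Hence $\sum_k\pi_{ka}\zeta^{n_{ka}}=0$ for both $a$ and some integers $n_{ka}$. All $2K$ masses then lie in a field generated over $\mathbb Q$ by $\zeta$ and $2K-2$ of the masses, contradicting algebraic independence. So $F_1$ and $F_0$ are coprime.

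We also use the following fact. A sum of $J$ exponentials with polynomial coefficients of degree less than $q$ solves a constant-coefficient linear differential equation of order $qJ$. It is therefore identically zero if it vanishes to order $qJ$ at the origin.

(a) Suppose that $\tilde{\boldsymbol\tau}$ has the same $\Lambda$. Then $F_1\tilde F_0-\tilde F_1F_0$ has at most $2K^2$ exponents and vanishes to order $N+1$, so it is zero. By coprimality, $F_1$ and $\tilde F_1$ divide each other. Their values at zero agree, so $\tilde F_a=e^{\lambda z}F_a$ for both $a$ and a common $\lambda$. The overall mean is fixed by $\nu$, so $\lambda=0$. Distinct sets of studies have distinct total masses, so $\tilde\mu_{ka}=\mu_{ka}$ for all $k$ and $a$.

(b) We have $m_k=e_k\mu_{k1}+(1-e_k)\mu_{k0}$. Thus the $m_k$ of a component lie in the span of its vertex values over $\mathbb Q(e_1,\ldots,e_K)$. They are linearly independent over that field. The component therefore has no more edges than vertices.

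(c) At $\boldsymbol\tau$, the cumulant $\kappa_{v,1}$ is the vertex value $\mu_v$, and the higher cumulants vanish. Put $H_{a,i}=\sum_{v\text{ in arm }a}\alpha_{v,i}W_ve^{\mu_vz}$. The relation says that
$$\sum_{i=1}^7\frac{z^i}{i!}(H_{1,i}F_0-H_{0,i}F_1)$$
vanishes to order $N+1$. This function has at most $K^2$ exponents, so it is zero. By linear independence of the functions $z^ie^{\lambda z}$, we get $H_{1,i}F_0=H_{0,i}F_1$ for each $i$.

Coprimality gives $H_{a,i}=Q_iF_a$ for a common exponential sum $Q_i$. Every exponent of $H_{a,i}$ is an exponent of $F_a$. Comparing the largest and smallest exponents shows that $Q_i$ is constant. Hence $\alpha_{v,i}=Q_i$ for all $v$.

(d) The first claim is immediate. Each Bernoulli cumulant is a nonzero integer polynomial in the success probability, which is transcendental here. Distinct vertices use disjoint pairs of masses, and $w_v^\pm$ are algebraic over $\mathbb Q(b_v,c_v)$. Hence all the $b_v$ and $c_v$ are jointly algebraically independent.

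(e) There are $K$ vertices and at most $K/2$ cycles. If $\eta_2\ne0$, then every $D_C\ne0$, since $b_v\neq0$. Rescaling $(D_C,\eta_2,\eta_3)$ by $(\lambda,\lambda^2,\lambda^3)$, we may take $\eta_2^2=1$. Then all $K$ numbers $c_v$ lie in the field generated by the $b_v$, by $\eta_3$, and by the $D_C$. Algebraic independence gives $K\le1+K/2$, so $K\leq2$.

For $K=2$, equality at the two vertices would be a rational identity in the algebraically independent quantities $b_1,b_0,P_1,P_0$. That identity fails at $(1,0,1,1)$, where its two sides are $-2/3$ and $-4/3$. $\square$

### Proof of Lemma 1

All functions are viewed on $B$. For any quantity $g$ that depends on the parameter, write $g'$ for its value at $\theta'$ and $[g]=g'-g$. Put $\delta_k=[y_k]$ and $\Delta=\max_k\|\delta_k\|_\infty$.

If the lemma fails, there is a sequence of $(h,f,\theta,\theta')$ along which
$$h^s=o(\Delta),\qquad\varepsilon=o(\Delta^R). \tag{S3}$$
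Since $\Delta$ is bounded, $h\to0$ and $\varepsilon\to0$. We pass to subsequences freely and use three facts.

- **(F1)** We have $\|g_1g_2\|\lesssim\|g_1\|\|g_2\|$, $\|g_1g_2\|_*\lesssim\|g_1\|\|g_2\|_*$, and $\|g\|_*\lesssim\|g\|_\infty$.
- **(F2)** If $g$ converges uniformly to a polynomial and $\|g\|_*\to0$, that polynomial is zero. To see this, use the polynomial as the test function and recall that $f\ge1/L$.
- **(F3)** If $g$ has bounded $C^s$ norm before rescaling, it differs from its Taylor polynomial at $x_0$ by $O(h^s)$ in $\|\cdot\|$. In particular, $\|g-g(x_0)\|\to0$. If also $\|g\|_\infty\lesssim\ell$ and $h^s=o(\ell)$, then a subsequence of $g/\ell$ converges in $\|\cdot\|$ to a polynomial.

*Step 1: localization.* Cumulants are polynomials in moments. Identity (3) is algebraic, so it holds on all of $\Theta$. Thus (F1) gives $\|[\Lambda_j]\|_*\lesssim\varepsilon$.

By (F3), we may assume that $\boldsymbol\tau$ and $\boldsymbol\tau'$ converge to constants. By (F2) and Lemma A1(a), the limits agree. In particular, $\Delta\to0$. We use the collision graph of this common limit and $\nu(x_0)$.

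Fix a vertex $u$. Integrating the gradient of $\Phi$ along a segment and using its invariance gives
$$[\Lambda]=\sum_{v\ne u}\sum_{i\le N}J_{v,i}\,[\kappa_{v,i}-\kappa_{u,i}].$$
The vectors $J_{v,i}$ converge in $\|\cdot\|$ to the partial derivatives of $\Phi$ at the limit. By Lemma A1(c), the matrix of columns with $i\le7$ eventually has a left inverse bounded in $\|\cdot\|$. Define
$$H=\max_{v,\ 8\le i\le N}\|[\kappa_{v,i}]\|_*,\qquad\bar\varepsilon=\varepsilon+H.$$
Then (F1) gives
$$\|[\kappa_{v,i}]-[\kappa_{u,i}]\|_*\lesssim\bar\varepsilon\qquad\text{for all } u,v \text{ and } i\le7. \tag{S4}$$

*Step 2: only cycles can move.* By (1), $W_v[\kappa_{v,1}]=\pm\sum_{k\in v}\delta_k$, with the positive sign at treated vertices. Hence $\sum_vW_v[\kappa_{v,1}]=0$. It follows from (S4) that every vertex sum $\sum_{k\in v}\delta_k$ has weak norm $O(\bar\varepsilon)$.

By Lemma A1(b), removing leaves one at a time deletes every edge outside the cycles. This expresses $\delta_k$ on each such edge as a signed sum of vertex sums. Consequently,
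$$\|\delta_k\|_*\lesssim\bar\varepsilon\ \text{ off the cycles},\qquad \|\delta_k\mp\delta_C\|_*\lesssim\bar\varepsilon\ \text{ on a cycle } C. \tag{S5}$$
Here $\delta_C$ is the value of $\delta_k$ on one positive edge of $C$, and the upper sign applies to positive edges. In particular, $\|[\bar\mu_v]\|_*\lesssim\bar\varepsilon$ at cycle vertices.

In both cases below we show that $\bar\varepsilon=o(\Delta)$. Then (S1), (S5), (F2), and (F3) give polynomials $D_C$ such that
$$[t_v]/\Delta\to D_C/\sqrt{P_v}\quad(v\in C),\qquad\text{with } D_C\neq0 \text{ for some cycle } C. \tag{S6}$$
The last claim holds because $\max_k\|\delta_k/\Delta\|_\infty=1$. If the graph has no cycle, this is already a contradiction. In all limits, $P_v$, $b_v$, and $c_v$ are evaluated at $x_0$.

*Step 3: some vertex $u$ lies on no cycle.* Consider the following quantities: $\mu_{ka}$ for edges outside the cycles, and $\bar\mu_v$, $t_v^2$, and $t_v^3$ for cycle vertices. Let $Q$ be the largest value of $\|[g]\|_*$ as $g$ ranges over them.

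Every $t_v^i$ with $i\ge2$ is a monomial in $t_v^2$ and $t_v^3$. Hence each $\kappa_{v,i}$ is a polynomial in the listed quantities, with coefficients smooth in $\nu$. Center the means at their limits and give them weight one. Give $t_v^2$ and $t_v^3$ weights two and three. For $i\ge2$, the polynomial $\kappa_{v,i}$ is then homogeneous of weight $i$.

For $i\ge2$, its gradient at the limit therefore vanishes, apart from two derivatives at cycle vertices:
$$\frac{\partial\kappa_{v,i}}{\partial(t_v^i)}=\frac{w_v^++w_v^-}{W_v}\,\gamma_{v,i}\ne0,\qquad i=2,3.$$
By (F1), we have $H=o(Q)$ and $\|[\kappa_{u,i}]\|_*=o(Q)$ for $i=2,3$. Then (S4) gives $\|[t_v^i]\|_*\lesssim\varepsilon+o(Q)$ for $i=2,3$, and (S5) gives the same bound for the means. Hence $Q\lesssim\varepsilon$ and $\bar\varepsilon\lesssim\varepsilon$, so (S6) applies.

Take $v$ on a cycle with $D_C\neq0$, and let $\ell=\max(\|t_v\|_\infty,\|t_v'\|_\infty)\gtrsim\Delta$. By (F3), $(t_v,t_v')/\ell$ converges to a pair of polynomials $(T_1,T_2)\ne(0,0)$. Therefore
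$$\frac{[t_v^3]}{\ell^2\Delta}\to\frac{D_C}{\sqrt{P_v}}\,(T_1^2+T_1T_2+T_2^2)\ne0 .$$
But $\|[t_v^3]\|_*\lesssim\varepsilon=o(\ell^2\Delta)$, contradicting (F2).

*Step 4: every vertex lies on a cycle.* By Lemma A1(b), the graph is a disjoint union of cycles. Thus $\kappa_{v,i}=\gamma_{v,i}t_v^i$ for $i\ge2$. Put
$$\ell_v=\max(\|t_v\|_\infty,\|t_v'\|_\infty,\Delta),\qquad \ell=\min_v\ell_v,\qquad H_1=\max_{v,\ 4\le i\le7}\|[t_v^i]\|_*.$$
For $i\ge8$, we have $[t^i]=(t')^4[t^{i-4}]+t^{i-4}[t^4]$. Since $t_v$ and $t_v'$ tend to zero in $\|\cdot\|$, induction gives $H=o(H_1)$.

Apply (S4) with a vertex $u$ attaining $\ell$, and use $\|[t_u^i]\|_*\lesssim\ell^{i-1}\Delta$ and Lemma A1(d). This gives $H_1\lesssim\varepsilon+H+\ell^3\Delta$. Hence $H=o(\varepsilon+\ell^3\Delta)$. By (S3) and $R\le4$,
$$\bar\varepsilon=o(\ell^{R-1}\Delta). \tag{S7}$$
So (S6) applies. With $\bar t=(t+t')/2$, we use the identities
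$$[t^2]=2\bar t\,[t],\qquad [t^3]=\tfrac32\bar t\,[t^2]+\tfrac14[t]^3,\qquad [t^4]=[t^2]\big(2\bar t^{\,2}+\tfrac12[t]^2\big). \tag{S8}$$

Fix a cycle $C$ with $D_C\ne0$, and put $\ell_C=\max_{v\in C}\ell_v$. We may assume that $\Delta/\ell_C\to\beta\in[0,1]$ and that $\bar t_v/\ell_C$ converges to a polynomial $T_v$ for each $v\in C$. By (S4), (S7), and (F2), the polynomial limits
$$\eta_i=\lim\frac{[\kappa_{v,i}]}{\ell_C^{\,i-1}\Delta},\qquad i=2,3,$$
do not depend on $v\in C$. From (S8),
$$\eta_2=2T_vD_C/\sqrt{P_v},\qquad 3b_v\eta_2^2+\beta^2c_vD_C^4=4\eta_3D_C .$$
If $\beta=0$, some $T_v$ is nonzero, so $\eta_2\ne0$. Then $b_v$ is constant on $C$, contradicting Lemma A1(d). Hence $\ell_C\lesssim\Delta$.

We now take the same limits with $\Delta$ in place of $\ell_C$. This gives (S2) on $C$. Moreover $\eta_2\ne0$, since otherwise $c_v$ would be constant on $C$.

Next let $u$ be any vertex outside $C$. By (S4) and (S7),
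$$\|[t_u^2]/\Delta^2-\eta_2\|_*\to0,\qquad\|[t_u^3]\|_*\lesssim\Delta^3.$$
The second identity in (S8) then gives $\|\bar t_u[t_u^2]\|_*\lesssim\Delta^3$. Suppose $\ell_u/\Delta\to\infty$. Then $\bar t_u/\ell_u$ converges in $\|\cdot\|$ to a nonzero polynomial $T$. Dividing the last bound by $\ell_u\Delta^2$ and using (F1) and (F2) gives $T\eta_2=0$, which is impossible.

Thus $\ell_u\lesssim\Delta$ at every vertex. The same limits therefore give (S2) on all cycles, with common $\eta_2$ and $\eta_3$. Evaluate these polynomial identities at a point where $\eta_2\ne0$. If $K\ge3$, this contradicts Lemma A1(e).

If $K=2$, subtracting the two equations in (S2) gives $\eta_2^2=rD_C^4$. So $r>0$, $\Xi<0$, and $R=4$. By (S4) and (S7), the limit of $[\kappa_{v,4}]/\Delta^4$ is then the same at both vertices. By (S8), that limit equals
$$\tfrac12\eta_2D_C^2\,(b_v^2-2P_v)(r+P_v^{-2}),$$
which again contradicts Lemma A1(e). This proves the first assertion.

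For the second assertion, repeat the argument with $R=3$. Only the case $K=2$ in Step 4 remains. There each arm has a single vertex, so $\rho_i=\rho_i'$ implies $\|[\kappa_{v,i}]\|_*\lesssim\varepsilon$ and $\eta_i=0$, for $i=2$ or $3$. But $\eta_2\ne0$, and (S2) gives $4\eta_3D_C=b_v(3\eta_2^2+D_C^4/P_v^2)\ne0$. $\square$

### Proof of Theorem 1

The unit ball of $C^s(B)$ has supremum-norm metric entropy $O(t^{-d/s})$ at radius $t$. For $s>d/2$, the uniform entropy maximal inequality therefore gives
$$E\sup_{\|\phi\|\le1}\Big|\frac1n\sum_i\{\phi(Z_i)U_i-E[\phi(Z)U]\}\Big|\lesssim(E[U^2]/n)^{1/2}$$
for independent copies of any pair $(Z,U)$ with $U=0$ when $Z\notin B$ (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.14.1).

Let $\theta_0$ be the true parameter. Apply this inequality with $U=1(A=a,Z\in B)$ and with $U=1(A=a,Z\in B)\{Y^j-M_{a,j}(\theta_0;X)\}$. Both satisfy $E[U^2]\lesssim h^d$. The products $\phi\{M_{a,j}(\theta)-M_{a,j}(\theta_0)\}$ lie in a fixed ball of $C^s(B)$. Hence there is a random variable $\xi$, with $E\xi\lesssim(nh^d)^{-1/2}=h^{Rs}$, such that
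$$\sup_{\theta\in\Theta}\Big|\hat L_n(\theta)-\max_{a,j}\Big\|\Big(\sum_k\pi_{ka}\Big)\{M_{a,j}(\theta)-M_{a,j}(\theta_0)\}\Big\|_*\Big|\le\xi .$$
Since $\hat L_n(\hat\theta)\le\hat L_n(\theta_0)\le\xi$, (F1) gives $\varepsilon\lesssim\xi$ for the pair $(\theta_0,\hat\theta)$. Lemma 1 and Jensen's inequality complete the proof.

Replacing $\nu$ by $\hat\nu$ changes each $M_{a,j}(\theta)$ by a linear combination of the coordinates of $\hat\nu-\nu$, with coefficients bounded in $\|\cdot\|$. The same argument gives $\varepsilon\lesssim\xi+\|\hat\nu-\nu\|_*$, which proves the claim at the end of Section 3.2. $\square$

### Proof of Theorem 2

We use a standard moment-matching bound (see Wu and Yang, 2020). Suppose two laws share their first $q-1\geq1$ moments and are supported within $\lambda\le1$ of their common mean. Then their convolutions with $N(0,1)$ satisfy
$$\mathrm{KL}\le\chi^2\le e^{\lambda^2/2}\sum_{j\ge q}\frac{4\lambda^{2j}}{j!}\lesssim\lambda^{2q}. \tag{S9}$$
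To verify this, center the laws and expand the ratios of their convolutions to the normal density in Hermite polynomials. Each ratio is at least $e^{-\lambda^2/2}$ by Jensen's inequality, and orthogonality gives the sum.

We also use Le Cam's bound. If two sample distributions have bounded Kullback–Leibler divergence, the worst-case expected error is at least a constant times the distance between their parameters (Tsybakov, 2009, Theorem 2.2). Throughout, $X$ is uniform.

(a) Relabel the studies so that $\omega_1(x_0)\ne\omega_2(x_0)$. Then $e_1\ne e_2$ near $x_0$. Take a base parameter with $\tau_k=0$ for $k\ge3$ and
$$\tau_1=\tau_2=\frac{m_1-m_2}{e_1-e_2}\quad\text{near } x_0,$$
extended by a smooth cutoff. Near $x_0$, studies 1 and 2 have the same mean in each arm.

Let $\psi$ be smooth and supported inside $B$, with $\psi(0)=1$. Put $\delta(x)=h^s\psi\{(x-x_0)/h\}$. Obtain $\theta$ and $\theta'$ by adding $(-\delta,\delta)/2$ and $(\delta,-\delta)/2$, respectively, to $(y_1,y_2)$, and use standard normal errors. Both parameters lie in the model when $L$ is large. Their values of $\tau(x_0)$ differ by
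$$h^s\,|\omega_1^{-1}(x_0)-\omega_2^{-1}(x_0)|. \tag{S10}$$

By (S1), the two-point law formed by studies 1 and 2 in either arm has the same mean and variance under both parameters. The other studies are unchanged. By (S9) and convexity, the divergence between the two samples is $O(nh^{d+6s})$. Take $h=n^{-1/(6s+d)}$.

(b) Now $r>0$ near $x_0$. The affine map $(\tau_1,\tau_2)\mapsto(\mu_{11}-\mu_{21},\,\mu_{20}-\mu_{10})$ has determinant $e_1-e_2\ne0$. We can therefore modify the base parameter within the window so that $t_a=\sqrt{rP_a}\,\delta/2$ for $a=0,1$. Perturb this modified parameter as in (a), with study 1 as the positive edge.

The separation is again (S10), and the arm means agree. By (S1) and (S8), within the window,
$$[\mathrm{cum}_2(G_a)]=\sqrt r\,\delta^2,\qquad[\mathrm{cum}_3(G_a)]=(3b_ar+c_a)\,\delta^3/4 .$$
By the definition of $r$, neither expression depends on $a$.

Within the window, let the error under $\theta$ be a standard normal variable plus an independent centered draw from $G_0'$. Under $\theta'$, use $G_0$ in place of $G_0'$. Outside the window, use standard normal errors. The error moments are polynomials in $\delta$ with $C^s$ coefficients, so both distributions belong to the model for large $L$.

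The control outcomes now have identical laws. The treated outcomes are normal convolutions of two laws that share three moments and are supported within $O(h^s)$ of their mean. By (S9), the divergence between the samples is $O(nh^{d+8s})$. Take $h=n^{-1/(8s+d)}$.

(c) If $m_k=\alpha+\beta e_k$, then $\tau_1=\cdots=\tau_K=\beta$ makes all the means within each arm equal. Put $q=\lfloor K/2\rfloor$, and consider the equations
$$\sum_k\zeta_k=0,\qquad\sum_k\pi_{ka}^{1-j}\zeta_k^j=0\quad(a=0,1;\ j=3,5,\ldots,2q-1).$$
These are $2q-1\le K-1$ odd equations. By the Borsuk–Ulam theorem, they have a solution $\zeta$ on the unit sphere of $\mathbb R^K$.

Add $\lambda\zeta$ or $-\lambda\zeta$ to $y$, and use standard normal errors. In each arm, the two resulting laws $G_a$ are reflections of each other about their common mean, and their odd central moments vanish through order $2q-1$. They therefore share $2q$ moments. By (S9), the divergence between the samples is $O(n\lambda^{4q+2})$. Taking $\lambda=n^{-1/(4q+2)}$ proves the claim. $\square$
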